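# Depth-based neighbors determine the distribution in dimension two only

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paindaveine and Van Bever order the neighbors of a point by their depth with respect to the distribution symmetrized about that point. Unlike Euclidean orderings, these orderings depend on the distribution, and we ask whether they determine it. For halfspace depth and bounded densities, they do so if and only if the dimension is two. In the plane, the orderings attached to remote points suffice, and no depth value is needed. In higher dimensions, the orderings of smooth distributions still determine all depth values. Yet every density can then be approximated by smooth densities, with any given number of finite moments, that share these values with infinitely many others. Finally, we show that exactly $d-1$ successive symmetrizations are needed for halfspace depth to determine every probability measure on $\mathbb R^d$.

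*Keywords:* characterization of distributions; halfspace depth; nearest neighbors; Radon transform; symmetrization

## 1. Introduction

This work concerns the following way of defining the neighbors of a point $x\in\mathbb R^d$. Let $X$ have distribution $P$, and let $P_x$ be the equal-weight mixture of the distributions of $X$ and $2x-X$. The Tukey [18] halfspace depth is
$$
D(y,P)=\inf_{u\in\mathcal S^{d-1}}P[u'(X-y)\ge 0]. \tag{1.1}
$$
Since $P_x$ is symmetric about $x$, the function $D(\cdot,P_x)$ is maximal at $x$. One may thus declare that $y$ is at least as close to $x$ as $z$ is when
$$
D(y,P_x)\ge D(z,P_x). \tag{1.2}
$$
Paindaveine and Van Bever [14] introduced this construction. They proved that the resulting $k$NN classifier is affine-invariant, and that it is consistent when the class densities are almost everywhere continuous. The same neighborhoods underlie their local depth [13]. Another affine-invariant notion of neighbor was studied by Biau *et al.* [2].

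The authors of [14] stress that only the orderings (1.2) are used, and they attribute the good behavior of their classifier to the way these orderings adapt to the data. It is then natural to ask how much of $P$ the orderings retain. Can two distributions give every point the same neighbors, in the same order? For $d=1$ they can, since all positive densities yield the Euclidean ordering. For $d\ge2$, the question does not seem to have been raised.

The closest earlier work is on whether the *values* of the single function $D(\cdot,P)$ determine $P$. Struyf and Rousseeuw [17] and Koshevoy [7] gave a positive answer for empirical and finitely supported distributions. Kong and Zuo [6] did so for distributions with smooth depth contours; see also Nagy, Schütt and Werner [11]. Nagy [10] showed that the general answer is negative for every $d\ge2$. His counterexamples, like the one in Laketa and Nagy [9], have no finite mean. The *ordering* induced by $D(\cdot,P)$ carries far less information, as it is the same for all spherical distributions with a given center and a positive density. Neighbor orderings are also studied in ordinal embedding (Kleindessner and von Luxburg [5], Arias-Castro [1]), but there the metric is known and the positions of the points are sought.

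In this paper, we show that the orderings (1.2) determine a distribution with a bounded density if and only if $d=2$. In the plane, they thus succeed where the depth function itself fails, and they do so without any smoothness, symmetry or moment assumption. For $d\ge3$, even the values $D(y,P_x)$, for all $x$ and $y$, fail to determine $P$, and they fail on a dense set of densities. The special role of the plane comes from the fact that each symmetrization removes exactly one dimension from the problem.

Section 2 expresses the symmetrized depth in terms of slabs (Section 2.1) and describes the neighbors of a remote point (Section 2.2). Section 3 states our results for the plane (Section 3.1), for higher dimensions (Section 3.2) and for repeated symmetrizations (Section 3.3). Section 4 discusses other depths and open questions. All proofs are in the Appendix.

## 2. Depth-based neighborhoods and slabs

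This section fixes the terminology and gives the two formulas on which our results rest.

### 2.1. Symmetrized halfspace depth

The depth-based neighborhoods of $x$ are the regions $R_\alpha(P_x)=\{y:D(y,P_x)\ge\alpha\}$, $\alpha>0$. We say that $P$ and $Q$ *have the same neighbors at* $x$ if, for all $y$ and $z$,
$$
D(y,P_x)\ge D(z,P_x)\iff D(y,Q_x)\ge D(z,Q_x).
$$
This holds as soon as the two collections of neighborhoods consist of the same sets. Neither their depth levels nor their probability contents are required to match.

The $P_x$-probability of the halfspace $\{z:u'(z-y)\ge0\}$ is
$$
\tfrac12P[u'X\ge u'y]+\tfrac12P[u'X\le u'(2x-y)].
$$
If $u'y>u'x$, the two events partition the complement of an open slab. Otherwise, they cover the whole space. For $y\ne x$, this gives
$$
D(y,P_x)=\tfrac12\bigl(1-\delta_P(2x-y,y)\bigr),\qquad\text{with }\ \delta_P(a,b)=\sup_{u\in\mathcal S^{d-1}}P[u'a<u'X<u'b]. \tag{2.1}
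$$
Thus $\delta_P(a,b)=\delta_P(b,a)$ is the largest mass of a slab with one boundary through $a$ and the other through $b$.

If $P$ gives no mass to hyperplanes, then (2.1) also holds for $y=x$, and the probability in (2.1) is continuous in $(u,a,b)$. The supremum is then attained, and we call a slab *maximal* if it attains $\delta_P(a,b)$ for some $a\ne b$. Note also that
$$
\sup_b\delta_P(a,b)=1-D(a,P), \tag{2.2}
$$
so that the symmetrized depths determine the ordinary depth.

### 2.2. Neighbors of a remote point

Let $d=2$, write $X=(W,Z)$, and denote by $F$ the distribution function of $Z$. By a *contraction*, we mean a map $A(z)=c+\varepsilon(z-c)$ with $c\in\mathbb R$ and $\varepsilon\in[0,1)$. We identify a constant contraction with its value. Put
$$
\Lambda_F(A)=\sup_{z\in\mathbb R}|F(z)-F(A(z))|,
$$
so that $\Lambda_F(c)=\max(F(c),1-F(c))$. For $\varepsilon>0$ and $\rho>0$, let
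$$
x_\rho=(\rho,0),\qquad y^A_\rho=(\lambda\rho,(1-\lambda)c),\qquad\text{with }\ \lambda=\frac{2\varepsilon}{1+\varepsilon}.
$$
If $P$ has a density, Lemma A.1 shows that
$$
1-2D(y^A_\rho,P_{x_\rho})\to\Lambda_F(A)\qquad\text{as }\rho\to\infty. \tag{2.3}
$$
A remote point therefore sees a single marginal of $P$. It ranks its neighbors by the Kolmogorov distance between this marginal and its affine images.

## 3. Characterization results

We first treat the plane, then higher dimensions, and finally count the symmetrizations needed to recover $P$ in general.

### 3.1. The bivariate case

Our main result is the following.

**Theorem 3.1.** *Let $P$ and $Q$ be probability measures on $\mathbb R^2$ that have densities. Assume that the density of $P$ is bounded near each boundary point of the convex hull of its support. If $P$ and $Q$ have the same neighbors at every $x$ outside some bounded set, then $P=Q$.*

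The assumption holds for every bounded density, and it is void when the support is the whole plane. Supports need not be connected.

By (2.3), the task is to recover $F$ from comparisons between values of $\Lambda_F$. Constant contractions only reveal which lower quantile is paired with which upper quantile. We therefore compare a constant $s$ below the median with contractions of very small slope. The outcome weighs a short interval to the left of $s$ against the extreme upper tail of $F$. Since the same tail serves for all $s$, this identifies the density of $F$ below the median up to a common factor.

The argument uses large neighborhoods. The next result shows that small ones are not enough.

**Theorem 3.2.** *Let $d\ge2$, and let $P$ have a continuous positive density that is $O(\|x\|^{-d-1})$ at infinity. Then there exist $\alpha_0<1/2$ and $Q\ne P$, with a density of the same type, such that $R_\alpha(P_x)=R_\alpha(Q_x)$ for all $x\in\mathbb R^d$ and all $\alpha>\alpha_0$.*

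This applies in particular to multinormal and multivariate Cauchy distributions.

### 3.2. Higher dimensions

Call $P$ *regular* if $(u,s)\mapsto P[u'X\le s]$ is of class $C^2$ on $(\mathbb R^d\setminus\{0\})\times\mathbb R$ and has a positive derivative in $s$. Finite mixtures of nondegenerate multinormal or $t$ distributions are regular. For regular distributions, nothing is lost by keeping only the orderings.

**Theorem 3.3.** *Let $d\ge2$. If two regular distributions $P$ and $Q$ have the same neighbors at every point, then $D(y,P_x)=D(y,Q_x)$ for all $x$ and $y$. In particular, $D(\cdot,P)=D(\cdot,Q)$.*

Hence every regular distribution that is determined by its depth, such as the multinormal (see [6, 11]), is determined among regular distributions by its neighbors. Nevertheless, Theorem 3.1 does not extend beyond the plane.

**Theorem 3.4.** *Let $d\ge3$, let $P_0$ have a density on $\mathbb R^d$, and fix $\eta>0$ and $k\ge1$. There is an infinite-dimensional convex set $\mathcal P$ of regular distributions such that*

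*(i) each member of $\mathcal P$ has a bounded, positive, $C^\infty$ density and finite moments of order $k$, and is within total variation distance $\eta$ of $P_0$;*

*(ii) $D(y,P_x)=D(y,Q_x)$ for all $P,Q\in\mathcal P$ and all $x,y\in\mathbb R^d$.*

The proof adds four light, distant clusters to an approximation of $P_0$. A slab through the bulk of the distribution that stops just short of the clusters can always be tilted so as to capture one of them. This step requires $d\ge3$. We obtain an open set of hyperplanes that bound no maximal slab, and the masses of the corresponding halfspaces can be changed unnoticed.

By (2.2), the members of $\mathcal P$ also share their ordinary depth. For $d\ge3$, Theorem 3.4 thus strengthens the result of [10]: a richer function fails to identify $P$, and the failure is neither exceptional nor tied to infinite moments.

Together with the univariate remark in the Introduction, Theorems 3.1 and 3.4 answer our question.

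**Corollary 3.1.** *Within the class of distributions on $\mathbb R^d$ with a bounded density, the orderings (1.2) determine the distribution if and only if $d=2$.*

### 3.3. Repeated symmetrization

Define recursively $P_{x_1,\ldots,x_m}=(P_{x_1,\ldots,x_{m-1}})_{x_m}$, the case $m=0$ being $P$ itself.

**Theorem 3.5.** *Let $d\ge2$ and $m\ge0$. The function*
$$
(y,x_1,\ldots,x_m)\mapsto D(y,P_{x_1,\ldots,x_m})
$$
*determines every probability measure $P$ on $\mathbb R^d$ if and only if $m\ge d-1$.*

No assumption on $P$ is made here. The case $m=0$ is the theorem of Nagy [10], and our proof of necessity follows his idea of using stable distributions of index $1/2$.

## 4. Final comments

Theorem 3.1 has a consequence for the two-sample problem. Let $P$ and $Q$ have positive densities, and draw $x,y,z$ independently from $(P+Q)/2$. Let $\Delta(P,Q)$ be the probability that $P$ and $Q$ put $y$ and $z$ in strictly opposite orders as neighbors of $x$. This Kendall-type coefficient is affine-invariant.

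For positive densities, the proof of Theorem 3.1 uses only the absence of strict disagreements, since Lemma A.2 is not needed. Strict disagreement is an open condition on $(x,y,z)$. In the plane, therefore, $\Delta(P,Q)=0$ if and only if $P=Q$. By Theorem 3.4, this equivalence fails for $d\ge3$.

The answer to our question depends on the depth used. The covariance matrix of $P_x$ is $\Sigma+(x-\mu)(x-\mu)'$, so the neighbors based on the classical Mahalanobis depth depend only on the mean $\mu$ and covariance $\Sigma$ of $P$. At the other extreme, neighbors based on zonoid depth determine densities with a finite mean for every $d\ge2$ (Theorem A.1).

Three questions remain open. We do not know the answer for simplicial depth, whether the boundary assumption in Theorem 3.1 can be dropped, or whether counterexamples with compactly supported densities exist for $d\ge3$.

## Appendix: Proofs

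We start with Theorem 3.1, whose proof requires three lemmas. In these, $F$ and $G$ are the distribution functions of $Z$ under $P$ and $Q$, and the notation is that of Section 2.2.

**Lemma A.1.** *Let $P$ have a density on $\mathbb R^2$, and let $A$ be a nonconstant contraction. Put $k(z)=-c-(z-c)/(2-\lambda)$, and let $p_\rho(z)$ be the probability that $Z-k(z)W/\rho$ lies strictly between $A(z)$ and $z$. Then*
$$
1-2D(y^A_\rho,P_{x_\rho})=\sup_zp_\rho(z),
$$
*and $p_\rho(z)\to|F(z)-F(A(z))|$, uniformly in $z$, as $\rho\to\infty$.*

**Proof.** The linear form $(w,\zeta)\mapsto\zeta-k(z)w/\rho$ takes the value $A(z)$ at $y^A_\rho$ and the value $z$ at $2x_\rho-y^A_\rho$. As $z$ varies, we obtain all nonvertical slabs between these two points. The first claim follows from (2.1) and continuity in the direction of the slab.

Now divide the first coordinate by $\rho$. The slabs become the slabs $S_u$, $u\in\mathcal S^1$, between the fixed points $(\lambda,(1-\lambda)c)$ and $(2-\lambda,-(1-\lambda)c)$, and $X$ becomes $(W/\rho,Z)$. Both points are off the vertical axis and $F$ is continuous. Hence $(0,Z)$ lies on any given line through one of them with probability zero. By dominated convergence, $(u,\sigma)\mapsto P[(\sigma W,Z)\in S_u]$ is continuous at every point $(u,0)$. Compactness of $\mathcal S^1$ gives the uniform convergence. $\square$

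For fixed $c$, we have $\Lambda_F(A)\to\Lambda_F(c)$ as $\varepsilon\to0$. Indeed, $z$ and $A(z)$ lie on the same side of $c$, which gives $\Lambda_F(A)\le\Lambda_F(c)$, and the choices $z=c\pm\varepsilon^{-1/2}$ give the lower bound. If $P$ and $Q$ have densities and the same neighbors at $x_\rho$ for all large $\rho$, then (2.3) shows that
$$
\text{no contractions }A,B\text{ satisfy both }\ \Lambda_F(A)<\Lambda_F(B)\ \text{ and }\ \Lambda_G(A)>\Lambda_G(B). \tag{A.1}
$$
The next lemma deals with gaps in the support.

**Lemma A.2.** *Let $P$ and $Q$ have densities and the same neighbors at $x_\rho$ for all large $\rho$. Assume that $Z\le C-\gamma|W|$ $P$-almost surely, for some $C\in\mathbb R$ and $\gamma>0$. If $F$ has a constant value $p\le1/2$ on an open interval $I$, then $G$ is constant on $I$.*

**Proof.** Let $s$ be outside the support of $F$. Then $|Z-s|$ is almost surely bounded away from zero, so that $|W|\le(C-Z)/\gamma\le C_s|Z-s|$ for some constant $C_s$. Consequently,
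$$
Z-kW/\rho-s\ \text{ almost surely has the sign of }Z-s\ \text{ whenever }\rho>C_s|k|. \tag{A.2}
$$
Fix $z_1>C$. Let $A$ have its fixed point $c$ in $I$ and a positive slope so small that $A(z_1)\in I$. By (A.2), applied with $s=z_1$ and $s=A(z_1)$, we have $p_\rho(z_1)=1-p$ for large $\rho$.

Choose $T$ such that $|F(z)-F(A(z))|<1/4$ for $|z|>T$. By Lemma A.1, $p_\rho(z)<1/2$ for all such $z$ once $\rho$ is large. For $|z|\le T$, the values $k(z)$ are bounded, and $z$ and $A(z)$ lie on the same side of $c$. Thus (A.2), with $s=c$, gives $p_\rho(z)\le\max(p,1-p)=1-p$ for large $\rho$.

It follows that $D(y^A_\rho,P_{x_\rho})=p/2$ for large $\rho$. Any two such contractions $A$ and $B$ therefore give neighbors of $x_\rho$ that are eventually tied under $P$, hence also under $Q$. So $\Lambda_G(A)=\Lambda_G(B)$. Letting the slopes go to zero shows that $\max(G,1-G)$ is constant on $I$. Since $G$ is continuous, it is constant on $I$. $\square$

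**Lemma A.3.** *Let $F$ and $G$ be absolutely continuous distribution functions satisfying (A.1) and the following conditions.*

*(a) If one of them has its support bounded above and a constant value $\le1/2$ on an interval, then both are constant on that interval. The same holds with "bounded below" and "$\ge1/2$".*

*(b) Either $z_*=\sup\{z:F(z)<1\}$ is infinite, or $1-F(z)=o(z_*-z)$ as $z\uparrow z_*$.*

*Then there exists $s_0$ such that $F(s_0)=1/2$ and $F=G$ on $(-\infty,s_0]$.*

**Proof.** Let $s_0=\sup\{s:\max(F(s),G(s))\le1/2\}$. Suppose that $G(s_0)<1/2$. Then $F(s_0)=1/2$, $F>1/2$ on $(s_0,\infty)$, and $G(s_1)=1/2$ for some $s_1>s_0$. The constants $s_0$ and $s_1$ contradict (A.1). The same argument applies with $F$ and $G$ exchanged, so $F(s_0)=G(s_0)=1/2$.

For $H\in\{F,G\}$ and $t\in(s_0,z_*)$, put
$$
\theta_H(t)=\inf_{s_0\le z<t}\frac{1-H(z)}{t-z}.
$$
Then $\theta_F(t)>0$, and
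$$
(1+|t|)\,\theta_F(t)\to0\qquad\text{as }t\uparrow z_*. \tag{A.3}
$$
If $z_*=\infty$, this follows by taking $z=t/2$. Otherwise, it follows from (b), because $\limsup\theta_F(t)\le(1-F(z))/(z_*-z)$ for every $z\in[s_0,z_*)$. Choose $t_n\uparrow z_*$ such that $\theta_G(t_n)/\theta_F(t_n)$ converges to some $\kappa_G\in[0,\infty]$, and put $\kappa_F=1$.

Fix $s<s_0$ at which $F$ and $G$ have finite derivatives $\dot F(s)$ and $\dot G(s)$, not both zero. For a fixed $r>0$, let
$$
A_n(z)=s+\varepsilon_n(z-t_n),\qquad\text{with }\ \varepsilon_n=r\theta_F(t_n).
$$
By (A.3), $A_n$ is a contraction for large $n$, and its fixed point $c_n<s$ converges to $s$. Note that $\Lambda_H(s)=1-H(s)$. We claim that, for $H\in\{F,G\}$ and large $n$,
$$
\Lambda_H(A_n)>\Lambda_H(s)\ \text{ if }\ r\dot H(s)>\kappa_H,\qquad\quad
\Lambda_H(A_n)<\Lambda_H(s)\ \text{ if }\ r\dot H(s)<\kappa_H. \tag{A.4}
$$

For $s_0\le z<t_n$, we have $0<s-A_n(z)\le\varepsilon_n(t_n-s_0)\to0$. Hence, with a remainder that is uniform in such $z$,
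$$
H(z)-H(A_n(z))-\Lambda_H(s)=(t_n-z)\Bigl[\bigl(r\dot H(s)+o(1)\bigr)\theta_F(t_n)-\frac{1-H(z)}{t_n-z}\Bigr]. \tag{A.5}
$$
If $r\dot H(s)>\kappa_H$, the right-hand side is positive when $z$ nearly attains $\theta_H(t_n)$. This proves the first half of (A.4).

Assume now that $r\dot H(s)<\kappa_H$. The function $|H-H\circ A_n|$ is continuous and vanishes at infinity. It therefore suffices to show that it is smaller than $1-H(s)$ at each $z$. We consider four ranges.

- For $s_0\le z<t_n$, this follows from (A.5).
- For $c_n\le z\le s_0$, the function is at most $1/2-H(c_n)$, which converges to $1/2-H(s)$.
- For $z\ge t_n$, it is at most $1-H(s)$, with equality only if $H(z)=1$ and $H(A_n(z))=H(s)$. Since $\kappa_H>0$, we have $\theta_H(t_j)>0$ for all large $j$, so $H<1$ on $(-\infty,z_*)$. Equality thus forces $z>t_n$. Then $H$ has its support bounded above and is constant on the nondegenerate interval $[s,A_n(z)]$. By (a), both derivatives vanish at $s$, which was excluded.
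- For $z<c_n$, it is at most $H(c_n)\le1/2\le1-H(s)$. Equality throughout requires $H(z)=0$ and $H=1/2$ on $[c_n,s]$, which (a) excludes in the same way.

This establishes (A.4). In view of (A.1), no $r>0$ satisfies either
$$
r\dot F(s)>1\ \text{ and }\ r\dot G(s)<\kappa_G,\qquad\text{or}\qquad r\dot F(s)<1\ \text{ and }\ r\dot G(s)>\kappa_G.
$$
Taking $s$ with $\dot F(s)>0$ and $r$ large shows that $\kappa_G<\infty$. Taking $r$ large then rules out $\dot F(s)=0<\dot G(s)$. When $\dot F(s)>0$, letting $r$ approach $1/\dot F(s)$ from either side gives $\dot G(s)=\kappa_G\dot F(s)$.

This last identity is trivial where both derivatives vanish, so it holds almost everywhere on $(-\infty,s_0)$. Integrating gives $G=\kappa_GF$ on $(-\infty,s_0]$, and evaluating at $s_0$ gives $\kappa_G=1$. $\square$

**Proof of Theorem 3.1.** Let $S$ be the closed convex hull of the support of $P$. The vectors $u$ for which $u'X$ is bounded above under $P$ form a convex cone, whose boundary contains at most two unit vectors. The same holds for $Q$. Discard these unit vectors, the normals to the nondegenerate segments in $\partial S$, and the opposites of all of them. Only countably many directions are discarded.

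Fix any other unit vector $u$, and rotate the coordinates so that $Z=u'X$. Then (A.1) holds. If $Z$ is bounded above under $P$, then so are $Z\pm\gamma W$ for some $\gamma>0$, and Lemma A.2 applies. The same is true with $Q$ in place of $P$, and with $-Z$ in place of $Z$. This gives condition (a) of Lemma A.3.

If $z_*<\infty$, then $S\subset\{(w,z):z\le C-\gamma|w|\}$ for some $C$ and $\gamma>0$. The caps $S\cap\{z\ge z_*-h\}$ are therefore compact, and they decrease to a single point of $\partial S$ as $h\downarrow0$. Their diameters tend to zero, so their areas are $o(h)$. The density of $P$ is bounded on them for small $h$, which gives condition (b).

By Lemma A.3, $F=G$ up to a median of $F$. Applied to $-Z$, the lemma gives $F=G$ from a median of $F$ onward. Between these medians, both functions equal $1/2$. Hence $u'X$ has the same distribution under $P$ and $Q$ for a dense set of directions. By continuity, the characteristic functions of $P$ and $Q$ coincide. $\square$

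The proofs of Theorems 3.2 and 3.4 perturb a density by a function whose Radon transform vanishes outside a given set of hyperplanes. Such functions are classical in limited-data tomography; see Natterer [12]. The work lies in finding hyperplanes that maximal slabs avoid. The next lemma, in which $\delta_\nu$ is defined as in (2.1) for a finite measure $\nu$, shows that slabs far out in the tail are never maximal.

**Lemma A.4.** *Let $d\ge2$, and let $f_0$ be a continuous positive density that is $O(\|x\|^{-d-1})$. Let $\mathcal N$ be the set of measures with a density between $f_0/2$ and $2f_0$. There exist $c>0$ and $L\ge20$ with the following property. If $\nu\in\mathcal N$, $u\in\mathcal S^{d-1}$ and $L/2\le s=u'a<t=u'b$, then, with $\tau=1-s/t$,*
$$
\nu[s<u'X<t]\le c\tau\qquad\text{and}\qquad\delta_\nu(a,b)\ge2c\tau.
$$

**Proof.** There are constants $c,C>0$ such that, for all $\nu\in\mathcal N$ and all unit vectors $u$, the density of $u'X$ under $\nu$ is at most $C(1+|z|)^{-2}$ at each $z$, and at least $2c$ on $[-2,2]$. The mass of the slab is thus at most $C(1/s-1/t)=C\tau/s$. This gives the first inequality when $L\ge2C/c$.

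The compact convex set $\{v:\|v\|\le1,\ |v'b|\le1\}$ contains $u/t$. Since $d\ge2$, its extreme points are unit vectors. Maximizing $v'(b-a)$ over this set yields a unit vector $v$ with $|v'b|\le1$ and $v'(b-a)\ge\tau$. The interval $(v'a,v'b)$ then contains a subinterval of $[-2,2]$ of length $\tau$, which gives the second inequality. $\square$

**Proof of Theorem 3.2.** Apply Lemma A.4 to the density $f_0$ of $P$. Let $\varphi\ne0$ be an even $C^\infty$ function supported in $\{s:L-1<|s|<L+1\}$.

We use the range theorem for the Radon transform (Helgason [4], Chapter I). It states that a smooth, even, compactly supported function of $(u,s)\in\mathcal S^{d-1}\times\mathbb R$ is the Radon transform of a function in $C_c^\infty(\mathbb R^d)$, provided that its $j$th moment in $s$ is a homogeneous polynomial of degree $j$ in $u$ for every $j$. The function $\varphi^{(2)}(s)$ qualifies, as its odd moments vanish and its even moments are multiples of $\|u\|^j$. We obtain a nonzero $\omega\in C_c^\infty(\mathbb R^d)$ with
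$$
\int_{u'z\le s}\omega(z)\,dz=\varphi^{(1)}(s)\qquad\text{for all }u\in\mathcal S^{d-1},\ s\in\mathbb R.
$$
Multiply $\varphi$ by a small constant so that $|\omega|\le f_0/2$, and let $Q$ have density $f_0+\omega$.

Suppose that $\delta_P(a,b)\ne\delta_Q(a,b)$, and take a slab attaining the larger value. Its $P$- and $Q$-masses differ. It can thus be written $\{z:s<u'z<t\}$, with $s$ or $t$ in $(L-1,L+1)$. By Lemma A.4, $s<L/2$. Both masses are therefore at least
$$
t_0=\tfrac12\min_{u\in\mathcal S^{d-1}}P[L/2<u'X<L-1]>0.
$$
So $\delta_P$ and $\delta_Q$ agree wherever either is smaller than $t_0$. By (2.1), the result holds with $\alpha_0=(1-t_0)/2$. $\square$

**Proof of Theorem 3.3.** Write $F(u,s)=P[u'X\le s]$ and $f=\partial_sF$, and define $g$ likewise for $Q$. We use two standard facts.

First, a maximum over a compact set of a jointly $C^1$ function is differentiable wherever the maximizer is unique (Danskin [3]). If $u$ is the unique maximizer in (2.1), the gradients are
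$$
\nabla_a\delta_P(a,b)=-f(u,u'a)\,u,\qquad\nabla_b\delta_P(a,b)=f(u,u'b)\,u. \tag{A.6}
$$
Second, almost every boundary point of a closed convex set with nonempty interior is *smooth*, that is, has a unique outer unit normal. For a convex body, the normals at smooth points span $\mathbb R^d$. See Schneider [16], Chapter 2.

For $h\ne0$, the map $r\mapsto\delta_P(x-rh,x+rh)$ is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$, and the same holds for $Q$. Since $P$ and $Q$ have the same neighbors, there are increasing bijections $\psi_x$ of $[0,1)$ with
$$
\delta_Q(x-h,x+h)=\psi_x\bigl(\delta_P(x-h,x+h)\bigr)\qquad\text{for all }h.
$$

We first show that $\psi_x$ does not depend on $x$. Fix $x_0$ and $t_0\in(0,1)$. The set $K=\{h:\delta_P(x_0-h,x_0+h)\le t_0\}$ is a convex body, and it is also the corresponding set for $Q$ at level $\psi_{x_0}(t_0)$. At $h\in\partial K$, any maximizer in (2.1), for $P$ or for $Q$, is an outer normal of $K$, because widening a slab strictly increases its mass. At a smooth point $h$ with normal $u$, formula (A.6) therefore applies to both distributions.

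For such an $h$, let $r(x,t)$ solve $\delta_P(x-rh,x+rh)=t$. This solution is continuous. The left-hand side is differentiable at $(x,r)=(x_0,1)$, with a positive $r$-derivative and an $x$-gradient parallel to $u$. So $r$ is differentiable at $(x_0,t_0)$, with an $x$-gradient parallel to $u$. The same is then true of
$$
\psi_x(t)=\delta_Q\bigl(x-r(x,t)h,\ x+r(x,t)h\bigr).
$$
Since $d\ge2$, two linearly independent normals $u$ are available, so this gradient is zero. As $(x_0,t_0)$ was arbitrary, $\psi_x=\psi$ for a single function $\psi$, which is differentiable on $(0,1)$.

We now show that $\psi$ is linear. Fix $a$ and $0<t<1-D(a,P)$. The closed convex set $\{b:\delta_P(a,b)\le t\}$ has $a$ in its interior and, by (2.2), is not $\mathbb R^d$. Its smooth boundary points thus have positive $(d-1)$-dimensional measure. At such a point $b$, the normal $u$ is again the unique maximizer for both distributions. Differentiating $\delta_Q=\psi(\delta_P)$ with respect to $a$ gives
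$$
g(u,u'a)/f(u,u'a)=\dot\psi(t). \tag{A.7}
$$
Moreover, $u$ maximizes $F(u,u'b)-F(u,u'a)$ over $\mathbb R^d\setminus\{0\}$. With $\nabla F$ the gradient in the first argument, this yields
$$
\nabla F(u,s)+f(u,s)\,b=\nabla F(u,u'a)+f(u,u'a)\,a,
$$
where $s=u'b$ is the solution of $F(u,s)=F(u,u'a)+t$. These two equations express $b$ as a $C^1$ function of $u$ on the open set $\{u\in\mathcal S^{d-1}:F(u,u'a)<1-t\}$. Such a function maps null sets to sets of zero $(d-1)$-dimensional measure. Hence the set of unit vectors satisfying (A.7) has positive measure.

For fixed $a$, distinct values of $\dot\psi(t)$ give disjoint sets. So $\dot\psi$ takes at most countably many values on $(0,1-D(a,P))$. A derivative has the intermediate value property, hence $\dot\psi$ is constant on this interval. Letting $\|a\|\to\infty$ shows that $\psi$ is linear, so it is the identity. The result follows from (2.1) and (2.2). $\square$

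**Proof of Theorem 3.4.** Fix an integer $q>d+k$. Choose a density $f_0$ within $L^1$ distance $\eta/2$ of that of $P_0$, as a mixture of a $C_c^\infty$ density and, with positive weight, the density proportional to $(1+\|x\|^2)^{-q/2}$. Let $\mathcal N$, $c$, $L$ and $C$ be as in Lemma A.4 and its proof.

Choose $w>0$ such that $w\le1/10$, $9w\le\eta/2$ and $4w<c/(L+2)$. Then choose $M\ge20$ such that
$$
\nu\bigl[\|X\|>\sqrt M\,\bigr]+40C/\sqrt M<w\qquad\text{for all }\nu\in\mathcal N. \tag{A.8}
$$
The *clusters* are the four balls of radius $1/2$ centered at $(L+3)e_1\pm Me_2$ and $(L+3)e_1\pm Me_3$. Let $f_1,\ldots,f_4$ be $C^\infty$ densities supported in them. Let $U\subset\{u\in\mathcal S^{d-1}:u_1>0\}$ be an open neighborhood of $e_1$ so small that
$$
|u'z-(L+3)|\le3/4\qquad\text{for all }u\in U\text{ and all }z\text{ in a cluster}. \tag{A.9}
$$
Let $\mathcal H$ be the set of hyperplanes $\{z:u'z=s\}$ with $u\in U$ and $|s-L|<1$.

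*Construction of $\mathcal P$.* Fix a nonzero real $\chi\in C_c^\infty(U)$. For a real $\varphi\in C_c^\infty(L-1,L+1)$, put
$$
\Psi(ru)=\chi(u)\int e^{irs}\varphi^{(q+1)}(s)\,ds,\qquad u\in U,\ r\in\mathbb R,
$$
and $\Psi=0$ elsewhere. This function is smooth away from the origin and decreases rapidly with all its derivatives. Near the origin, its derivatives of order $j\le q$ are $O(\|\xi\|^{q+1-j})$. So $\Psi$ is of class $C^q$ with integrable derivatives, and $\Psi(-\xi)=\overline{\Psi(\xi)}$. It is therefore the Fourier transform of a real $C^\infty$ function $\omega_\varphi$ that is $O((1+\|x\|)^{-q})$.

Restricting $\Psi$ to lines through the origin gives the one-dimensional marginals of $\omega_\varphi$. They vanish for $u\notin\pm U$, while
$$
\int_{u'z\le s}\omega_\varphi(z)\,dz=\chi(u)\varphi^{(q)}(s)\qquad\text{for }u\in U. \tag{A.10}
$$
Thus $\omega_\varphi$ integrates to zero over $\mathbb R^d$ and over every halfspace whose boundary is not in $\mathcal H$. Let $\mathcal P$ consist of the distributions with densities
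$$
(1-4w)f_0+\omega_\varphi+w(f_1+\cdots+f_4),\qquad\text{where }|\omega_\varphi|\le wf_0.
$$
The map $\varphi\mapsto\omega_\varphi$ is linear and injective, and a small multiple of every $\varphi$ is admissible. So $\mathcal P$ is convex and infinite-dimensional. Its members satisfy (i), and they are regular by (A.10).

*Maximal slabs avoid $\mathcal H$.* Each $P\in\mathcal P$ is the sum of some $\nu\in\mathcal N$ and a mass $w$ on each cluster. Suppose that $\delta_P(a,b)$, with $a\ne b$, is attained by a slab with a boundary in $\mathcal H$. Exchanging $a$ and $b$ if needed, the slab is $\{z:s<u'z<t\}$, where $u\in U$, $s=u'a$, $t=u'b$, and $s$ or $t$ lies in $(L-1,L+1)$. In particular, $s<L+1$.

Assume first that $s\ge L/2$. If the slab meets a cluster, then $t>L+2$ by (A.9), so that $\tau=1-s/t\ge1/(L+2)$ and $4w<c\tau$. Whether or not it meets one, Lemma A.4 shows that its mass is smaller than $2c\tau\le\delta_P(a,b)$, a contradiction.

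Assume then that $s<L/2$. Now $|t-L|<1$, and the slab meets no cluster. Choose a unit vector $v$ in the span of $e_2$ and $e_3$ with $v'a=0\le v'b$, and put $\tilde u=u+10v/M$. Then $\tilde u'a=s$ and $\tilde u'b\ge t$.

One of the four centers, $z_0$ say, satisfies $-M\le v'z_0\le-M/\sqrt2$. By (A.9), every $z$ in its cluster satisfies
$$
s<L-8\le\tilde u'z\le L-3<t.
$$
Consequently, $\delta_P(a,b)\ge\nu[s<\tilde u'X<t]+w$.

On the other hand, suppose that $u'z\in(s,t)$ and $\tilde u'z\notin(s,t)$. Then either $\|z\|>\sqrt M$, or $u'z$ is within $10/\sqrt M$ of $s$ or $t$. By (A.8), such points have $\nu$-mass less than $w$. Hence
$$
\delta_P(a,b)>\nu[s<u'X<t]=P[s<u'X<t],
$$
again a contradiction.

It follows that a maximal slab of $P$ has the same mass under every $Q\in\mathcal P$, so that $\delta_Q\ge\delta_P$. By symmetry, $\delta_Q=\delta_P$, and (ii) follows from (2.1). $\square$

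**Proof of Theorem 3.5.** The measure $P_{x_1,\ldots,x_m}$ is the uniform mixture of the distributions of $\tau_I+(-1)^{|I|}X$, where $I=\{i_1>i_2>\cdots\}$ runs over the subsets of $\{1,\ldots,m\}$ and
$$
\tau_I=2(x_{i_1}-x_{i_2}+\cdots),\qquad\tau_\emptyset=0.
$$

*Sufficiency.* Since $(P_x)_x=P_x$, we may take $m=d-1$. Put $x_i=\rho^2e_i$ and $y=\rho(e_1+\cdots+e_m)$. We claim that, as $\rho\to\infty$,
$$
2^mD(y,P_{x_1,\ldots,x_m})\to\pi:=\min\bigl(P[X_d\ge0],P[X_d\le0]\bigr). \tag{A.11}
$$

For the upper bound, use the normal $u=(-\rho^{-3/2}\xi,\pm1)$, with $\xi=(2,4,\ldots,2^m)$. Then $u'y\to0$ and $u'X\to\pm X_d$, while $u'\tau_I\le-4\rho^{1/2}$ for $I\ne\emptyset$. The upper limit of the left-hand side of (A.11) is thus at most $P[\pm X_d\ge0]$, for either sign.

For the lower bound, take any nonzero $u=(\xi,u_d)$. In the hyperplane $\{z_d=0\}$, the simplex with vertices $\tau_\emptyset,\tau_{\{1\}},\ldots,\tau_{\{m\}}$ contains the ball with center $y$ and radius $\rho$ once $\rho$ is large. Some vertex $\tau_I$ therefore satisfies $u'(\tau_I-y)\ge\rho\|\xi\|$. The corresponding component gives the halfspace $\{z:u'(z-y)\ge0\}$ probability at least
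$$
P\bigl[\|X\|\le\rho,\ (-1)^{|I|}u_dX_d\ge0\bigr]\ge\pi-P[\|X\|>\rho].
$$
This proves (A.11).

By affine invariance, we recover $\min(P[u'X\ge s],P[u'X\le s])$ for all $u$ and $s$. The points $s$ where it is at least $1/2$ are the medians of $u'X$. It equals $P[u'X\le s]$ to the left of a median, and $P[u'X\ge s]$ to the right. Every one-dimensional marginal is thus determined, and so is $P$, by the Cramér–Wold theorem.

*Necessity.* Let $m\le d-2$. Let $\Gamma$ be the set of nonzero multiples of the points of a closed spherical cap, of positive radius, inside the open positive orthant. Let $\chi\ne0$ be even, smooth away from the origin, homogeneous of degree $1/2$, and zero outside $\Gamma$. Put
$$
N_\zeta(u)=\sum_{i=1}^d|u_i|^{1/2}+\eta\|u\|^{1/2}+\zeta\chi(u).
$$
The first sum has a negative definite Hessian on $\Gamma$. By compactness and homogeneity, so does $N_\zeta$, for a small fixed $\eta>0$ and all small $|\zeta|$.

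The transform $\phi\mapsto\int_{\mathcal S^{d-1}}|u'v|^{1/2}\phi(v)\,dv$ is a bijection of the space of even $C^\infty$ functions on the sphere (Rubin [15]). It maps positive constants to positive constants. For small $|\zeta|$, the function $\eta\|u\|^{1/2}+\zeta\chi(u)$ is therefore the transform of a positive function. Hence $\exp(-N_\zeta)$ is the characteristic function of a symmetric stable distribution $P^\zeta$ of index $1/2$. These distributions are distinct.

If $N_\zeta(u)=1$, then under $P^\zeta$ both $u'X$ and $-u'X$ are distributed as a variable $V$ with characteristic function $\exp(-|r|^{1/2})$. Thus
$$
D(y,P^\zeta_{x_1,\ldots,x_m})=\inf_{u:\,N_\zeta(u)=1}\ 2^{-m}\sum_I\Pr[V\ge u'(y-\tau_I)].
$$
The sum depends on $u$ only through $Tu=(u'y,u'x_1,\ldots,u'x_m)$. It remains to show that the image of $\{N_\zeta=1\}$ under $T$ does not depend on $\zeta$.

Since $m+1<d$, each nonempty fiber $E$ of $T$ is an affine subspace of positive dimension. As $N_\zeta$ is continuous and tends to infinity, $E$ meets $\{N_\zeta=1\}$ if and only if $\min_EN_\zeta\le1$. This minimum is not attained in $\Gamma$, where the Hessian is negative definite. Hence $\min_EN_\zeta=\min_{E\setminus\Gamma}N_0$, which does not depend on $\zeta$. $\square$

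We close with the claim on zonoid depth made in Section 4.

**Theorem A.1.** *Let $d\ge2$, and let $P$ and $Q$ have densities and finite means. If, with zonoid depth in place of halfspace depth, they have the same neighbors at every point, then $P=Q$.*

**Proof.** The zonoid region $R_\alpha(P_x)-x$ is compact and convex, and its support function is
$$
h^P_\alpha(u,x)=\frac1\alpha\int_{1-\alpha}^1q(p)\,dp,\qquad0<\alpha\le1,
$$
where $q$ is the quantile function of $u'(X-x)$ multiplied by an independent random sign; see Koshevoy and Mosler [8]. For a unit vector $u$, this expression is strictly decreasing in $\alpha$ and depends on $x$ only through $u'x$.

By strict monotonicity, $R_\alpha(P_x)$ contains a point of depth exactly $\alpha$. Since the orderings agree, this bounded set is also a region of $Q_x$, of order $\psi_x(\alpha)$ say. So $h^P_\alpha(u,x)=h^Q_{\psi_x(\alpha)}(u,x)$. Given two points $x$ and $\tilde x$, choosing $u$ orthogonal to $x-\tilde x$ shows that $\psi_x=\psi_{\tilde x}=:\psi$.

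As $s=u'x\to-\infty$, the ratio $h_\alpha(u,x)/|s|$ converges to $\min(1,(1-\alpha)/\alpha)$ for both distributions. Hence $\psi(\alpha)=\alpha$ for $\alpha>1/2$. The two quantile functions therefore agree on $(0,1/2)$, and by symmetry $|u'X-s|$ has the same distribution under $P$ and $Q$. Finally, $|u'X-s|+s\to u'X$ as $s\to-\infty$, and the Cramér–Wold theorem gives $P=Q$. $\square$
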